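\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\cc}{\mathsf c}
\newcommand{\kk}{\mathsf k}
\newcommand{\U}{\mathsf U}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\div}{\operatorname{div}}

\title[Finite Swarms with Kantorovich Potential Coupling]{Finite Swarms with Kantorovich Potential Coupling: The Value of Communication in an Attrition Model}
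\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a team of $M$ diffusing defenders on the flat torus $\T^d$, $d=2,3$, who wear down a prescribed attacker density at a rate determined by the Wasserstein-2 distance. The densities are smooth and positive, and the initial positions are independent. We compute how much the defenders gain by observing each other.

For every horizon and an open dense set of threat profiles, the optimal cost exceeds its mean-field limit by a random matching term of order $\log M/M$ or $M^{-2/3}$. Communication saves only $\Gamma/M+o(1/M)$, where $\Gamma>0$ is given explicitly in terms of a linearized Monge--Amp\`ere operator.

When control is cheap, communication matters at leading order. Let $d=2$, let the data be smooth, let the two populations have the same initial density, and give the control effort the weight $M^{-\gamma}$, $0<\gamma<2$. If $\gamma<1$, let the attackers have no drift near the initial and final times. Then the excess costs of identical decentralized, arbitrary decentralized, and centralized strategies are asymptotically in the ratio $1:\min(1,2-\gamma):(1-\gamma/2)$.
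\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background and Organization of the Paper}

A mean-field model replaces a large team by its density. It returns a feedback that each agent can apply without observing the others. For an actual swarm, one needs to know the error of this replacement and how much of it the agents could recover by communicating.

Arakelyan, Alaverdyan, Hovakimyan, Kaminer and Bakaryan \cite{source} model the defense of a high-value unit through attrition rates that depend on the Wasserstein distance between two populations. They formulate a finite-player problem and propose to approximate it by a Hamilton--Jacobi--Bellman (HJB) and Fokker--Planck (FP) system coupled through a Kantorovich potential. They prove local existence for their system, but do not compare it with the finite problem.

For smooth costs, such comparisons are well developed. The values converge at rate $1/M$ where the mean-field optimizer is unique and stable \cite{CJMS}. Jackson and Lacker \cite{JL} bound the gap between decentralized and centralized control for smooth convex costs. See also \cite{HY} for linear-quadratic models and \cite{Palmer} for Gaussian fluctuations in finite-state control. The cost $W_2^2(\cdot,\mu)$ lies outside this theory, since its formal second variation is a Coulomb-type kernel of infinite trace. It does belong to the class of $W_1$-Lipschitz costs. For that class Munoz \cite{Munoz}, answering a question in \cite{DDJ}, proved the worst-case rates $\sqrt{\log M/M}$ for $d=2$ and $M^{-1/3}$ for $d=3$. He also showed that cooperation beats independent sampling for $d=1$, and that the planar logarithm persists at a fixed price of control. These rates do not identify the gain from communication, which in the present model is much smaller.

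Let $V_M$ be the optimal cost when every defender observes all the others. Let $V_M^{\rm dec}$ be the optimal cost when each observes only itself, and $V_M^{\rm id}$ the optimal cost when, in addition, all follow the same rule. Let $V$ be the mean-field value. Throughout, the attackers form a prescribed smooth positive density, and the defenders start independently from another such density.

Our first result is Theorem~\ref{thm:main}. It holds for $d=2,3$, for every horizon, and for every smooth attrition law with negative derivative, including the nonconvex Gaussian model of \cite{source}. For an open dense set of threat profiles it gives
\[
V_M^{\rm dec}-V_M=\frac{\Gamma+o(1)}{M},
\qquad\text{while}\qquad
V_M-V\asymp\begin{cases}\log M/M,&d=2,\\ M^{-2/3},&d=3.\end{cases}
\]
The constant $\Gamma>0$ is given by \eqref{eq:Gamma}. The mean-field feedback is optimal among decentralized strategies up to $o(1/M)$.

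Our second result is Theorem~\ref{thm:cheap}. It concerns $d=2$, smooth data, equal initial densities, and a control weight $M^{-\gamma}$ with $0<\gamma<2$. For $\gamma<1$ we also assume that the attackers have no drift near the two ends of the time interval. With an explicit $\bar\kappa>0$,
\[
\frac{4\pi M}{\bar\kappa\log M}\bigl(V_M^{\rm id}-V,\ V_M^{\rm dec}-V,\ V_M-V\bigr)\longrightarrow\Bigl(1,\ \min(1,2-\gamma),\ 1-\frac\gamma2\Bigr).
\]
Thus, for $1\le\gamma<2$, communication asymptotically halves the excess cost.

The main difficulty is that the defenders choose their own correlations. The approximation of matching costs by a Coulomb energy was proposed in \cite{CLPS} and justified for planar means in \cite{AST,AGT}, sharpening \cite{AKT}. Xu \cite{Xu} recently expanded the planar mean to order $1/M$, and Feng and Mordant \cite{FM} found the limit laws. These works concern independent samples. We need the approximation for arbitrary joint laws, with an error that is a small multiple of the Fisher information (Proposition~\ref{prop:static}). To obtain it, we resample the defenders inside small cells and treat the conditional matching cost as a function of the cell counts. Kantorovich duality controls the increments of this function, so its divergent part never has to be computed.

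Several ideas come from earlier work. Subtracting the population potentials to obtain a nondegenerate cost is done in \cite{MBNW,Xu}. The final Gaussian step follows the Laplace method of \cite{Bolt,BAB}; see \cite{DGR} for singular pair interactions. Our nondegeneracy condition is the analogue of stability in \cite{BC,CS}. Carrying a static correlated law along the mean-field flow is used in dimension one in \cite{Munoz}.

Subsection~\ref{sec:tools} collects the known results that we use. Section~\ref{sec:motivation} explains the scales, and Section~\ref{sec:models} formulates the models. Section~\ref{sec:main} treats a fixed price of control, and Section~\ref{sec:cheap} treats cheap control.

\subsection{Optimal Transport and Entropy}\label{sec:tools}

Throughout, $d\in\{2,3\}$. We identify measures with their densities and write $\nu(f)=\int f\,d\nu$. The relative entropy is $H(P|P')$, and the relative Fisher information is $I(P|P')=\int|\nabla\log(dP/dP')|^2dP$.

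\smallskip\noindent\textbf{Regularity} \cite{Caf,Cor}. Let $m,\mu$ be positive $C^{k,1/2}$ densities on $\T^d$. The Kantorovich potential $\varphi$ from $m$ to $\mu$, for the squared distance, is $C^{k+2,1/2}$. The optimal map is the diffeomorphism $x-\frac12\nabla\varphi$, and $g=\mathrm{Id}-\frac12\nabla^2\varphi$ is positive definite. The bounds depend only on the norms and the lower bounds of the densities.

\smallskip\noindent\textbf{Matching.} If $m$ is bounded below, then \cite{Peyre}
\begin{equation}\label{eq:peyre}
W_2(\rho,m)\le C\|\rho-m\|_{H^{-1}}.
\end{equation}
Let $\hat\rho_n$ be the empirical measure of $n$ independent points with law $\rho$. For the uniform law on $[0,1]^d$, $d\le3$, one has $EW_2^2(\hat\rho_n,\rho)\le Cn^{-2/3}$ \cite{GT}. For a H\"older density bounded above and below on a bounded connected Lipschitz domain $O\subset\R^2$, \cite[Theorem 1.1]{AGT} gives
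\begin{equation}\label{eq:AGT}
EW_2^2(\hat\rho_n,\rho)\sim\frac{|O|}{4\pi}\frac{\log n}{n}.
\end{equation}

\smallskip\noindent\textbf{Deviations.} The entropy inequality is $E_Pf\le H(P|P')+\log E_{P'}e^f$. Let $P'=\nu^{\otimes M}$. If $\nu(f)=0$ and $|f|\le B$, it combines with Hoeffding's inequality to give
\begin{equation}\label{eq:hoef}
E_P\Bigl(M^{-1/2}\sum_kf(x_k)\Bigr)^2\le CB^2\bigl(1+H(P|P')\bigr).
\end{equation}
Let $\kk$ be a symmetric kernel with zero $\nu$-mean in each variable, and set $\U(\kk)=\frac1M\sum_{k\ne l}\kk(x_k,x_l)$. If $\|\kk\|_{L^2(\nu\otimes\nu)}\le\delta\le B$ and $|\kk|\le B$, the inequality of Gin\'e, Lata{\l}a and Zinn \cite{GLZ} gives
\[
P'(|\U|\ge y)\le C\exp\Bigl(-c\min\Bigl\{\frac{y^2}{\delta^2},\frac y\delta,\Bigl(\frac{y^2M}{B^2}\Bigr)^{1/3},\Bigl(\frac{yM}B\Bigr)^{1/2}\Bigr\}\Bigr).
\]
The right side is at most $Ce^{-cy/\delta}$ for $y\le\delta^3M/B^2$. Hence
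\begin{equation}\label{eq:GLZ}
E_P\min\bigl(|\U(\kk)|,\delta^3M/B^2\bigr)\le C\delta\bigl(1+H(P|P')\bigr).
\end{equation}

\smallskip\noindent\textbf{Resampling.} Let $m$ be a smooth positive density. Divide $\T^d$ into cubes $\square$ of side $\ell$, and let $m_\square$ be $m$ conditioned on $\square$. Given a law $P$ on $(\T^d)^M$, let $\tilde P$ be obtained by redrawing each point independently from $m_\square$, where $\square$ is the cell that contains it.

\begin{lemma}\label{lem:resample}
With constants independent of $M$ and $\ell$,
\[
W_2^2(P,\tilde P)\le C\ell^4I(P|m^{\otimes M}),\qquad H(P|m^{\otimes M})\le CI(P|m^{\otimes M}).
\]
Lipschitz functions have dimension-free Gaussian concentration under $m^{\otimes M}$. The empirical measure of $n$ independent points with law $m_\square$ has mean squared $W_2$ distance at most $C\ell^2n^{-2/3}$ from $m_\square$.
\end{lemma}

\begin{proof}
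The Knothe map from the uniform law on $[0,1]^d$ to $m_\square$ is $C\ell$-Lipschitz. This gives the last claim. It also shows that every product of measures $m_\square$ is a $C\ell$-Lipschitz image of a standard Gaussian. Such a product therefore satisfies the Talagrand and logarithmic Sobolev inequalities $W_2^2\le C\ell^2H\le C\ell^4I$. Apply them to $P$ conditioned on each product of cells, and average. The other claims follow by taking $\ell=1$.
\end{proof}

\section{Motivation}\label{sec:motivation}

The following computation is heuristic and is not used in the proofs. Suppose that the defenders must cover the uniform density. After linearization and rescaling, a displacement mode with Laplace eigenvalue $\lambda$ solves
\[
dy=(-\varepsilon\lambda y+u)\,dt+\sqrt{2\varepsilon}\,dW
\]
and has running cost $M^{-1}(\kappa y^2+\alpha u^2)$. Its stationary costs without control and with optimal control are, respectively,
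\[
\frac{\kappa}{M\lambda}\qquad\text{and}\qquad\frac{2\varepsilon\alpha}{M}\Bigl(\sqrt{\varepsilon^2\lambda^2+\kappa/\alpha}-\varepsilon\lambda\Bigr).
\]
Summing the first expression over $\lambda\lesssim M^{2/d}$ gives the order of the random matching cost. The saving is of order $\lambda^{-3}/M$ and is summable, because diffusion renews short waves too quickly for them to be worth correcting. This suggests a gain of order $1/M$.

As $\alpha\to0$, the modes with $\lambda\ll\alpha^{-1/2}$ are suppressed, which should turn the planar $\log M$ into $\log(M\sqrt\alpha)$. Without communication, a defender cannot measure these modes. It can instead stay in an assigned cell of side $\ell$, at a cost of order $\alpha/\ell^2$. This is affordable for $\ell^2\gtrsim\alpha M$, and leads to $\log(M^2\alpha)$ when $\alpha M\le1$.

\section{Attrition Models}\label{sec:models}

\subsection{$M$-Player Model}

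The attackers have a prescribed density $\mu_t$ on $\T^d$. The defenders solve
\[
dS_t^k=u_t^k\,dt+\sqrt{2\varepsilon}\,dW_t^k,\qquad k=1,\dots,M,
\]
with independent initial positions of law $m_0$. We write $\hat m_t$ for their empirical measure, and $\hat p$ for the empirical measure of their paths in $\Omega=C([0,T];\T^d)$.

If the squared Wasserstein distance between the populations is $r_t$, the attackers suffer attrition at rate $a(r_t)$. At full strength they destroy the high-value unit at rate $D(t)$, which we call the \emph{threat profile}. As in \cite{source}, the survival probability of the attackers and minus the logarithm of the survival probability of the unit are
\[
Q_t(r)=\exp\Bigl(-\int_0^ta(r_s)\,ds\Bigr),\qquad \Phi(r)=\int_0^TD(t)Q_t(r)\,dt.
\]
The team minimizes
\[
J_M=E\Bigl[\Phi\bigl(W_2^2(\hat m_\cdot,\mu_\cdot)\bigr)+\frac\alpha M\sum_k\int_0^T|u_t^k|^2dt\Bigr].
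\]
Here $\alpha>0$ is the ratio of the two Pareto weights of \cite{source}.

We use the weak formulation, with nonanticipating feedback controls. Let $\mathsf W$ be the law of one uncontrolled defender, and put $\theta=4\alpha\varepsilon$. By Girsanov's theorem \cite{Fol}, controls of finite energy correspond to laws $P$ on $\Omega^M$ with initial marginal $m_0^{\otimes M}$ and $H(P|\mathsf W^{\otimes M})<\infty$. We call these laws \emph{admissible}. Writing $r_t(p)=W_2^2(p_t,\mu_t)$, we have
\[
J_M(P)=E_P\Phi(r(\hat p))+\frac\theta MH(P|\mathsf W^{\otimes M}).
\]
Controls that depend only on the defender's own label and past correspond to product laws.

\begin{problem}
Find the asymptotics of
\[
V_M=\inf_PJ_M(P),\qquad V_M^{\rm dec}=\inf J_M(p^1\otimes\dots\otimes p^M),\qquad V_M^{\rm id}=\inf J_M(p^{\otimes M}),
\]
where all the laws are admissible.
\end{problem}

\subsection{Mean-Field Model}

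The mean-field control problem is
\[
V=\inf\{\J(p):p\in\mathcal P(\Omega),\ p_0=m_0\},\qquad \J(p)=\Phi(r(p))+\theta H(p|\mathsf W).
\]
The derivatives of $\Phi$ are $\Phi'(r)h=\int_0^T\kappa_t[r]h_t\,dt$, where
\[
\kappa_t[r]=-a'(r_t)\int_t^TD(s)Q_s(r)\,ds,
\]
and
\[
\Phi''(r)[h,h]=\int_0^TD(t)Q_t(r)\Bigl[\Bigl(\int_0^ta'(r_s)h_s\,ds\Bigr)^2-\int_0^ta''(r_s)h_s^2\,ds\Bigr]dt.
\]
Let $\varphi_t$ be the Kantorovich potential from $m_t$ to $\mu_t$, and let $\kappa=\kappa[W_2^2(m_\cdot,\mu_\cdot)]$. The optimality system is
\begin{equation}\label{eq:MFG}
\begin{cases}
-\partial_tw-\varepsilon\Delta w+\frac1{4\alpha}|\nabla w|^2=\kappa_t\varphi_t,\\
\partial_tm-\varepsilon\Delta m-\frac1{2\alpha}\div(m\nabla w)=0,\\
m(0)=m_0,\quad w(T)=0,
\end{cases}
\end{equation}
and the mean-field feedback is $u^*=-\nabla w/(2\alpha)$.

\begin{remark}
The coupling in \cite{source} contains the current threat $D(t)Q_t$ where \eqref{eq:MFG} has the remaining threat $\int_t^TDQ$. The latter is what the first variation of $\Phi$ produces. Our results concern \eqref{eq:MFG}.
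\end{remark}

\section{The Value of Communication}\label{sec:main}

In this section $T,\varepsilon,\alpha>0$ are fixed. We expand the cost around a mean-field minimizer, replace the matching term by a quadratic form, and solve the resulting Gaussian problem.

\subsection{Assumptions}

\begin{hyp}\label{A1}
The function $a$ is smooth, with $a\ge0$ and $a'<0$ on $[0,d/4]$, the range of $W_2^2$. The profile $D$ is continuous and positive.
\end{hyp}

Examples are the Gaussian law $a(r)=\lambda e^{-r/\sigma}$ of \cite{source} and decreasing affine laws.

\begin{hyp}\label{A2}
The probability densities $m_0\in C^\infty(\T^d)$ and $\mu\in C^\infty([0,T]\times\T^d)$ are positive.
\end{hyp}

Both assumptions are in force from now on.

\subsection{The Mean-Field Minimizer}

\begin{proposition}\label{prop:MF}
The functional $\J$ has a minimizer. Every minimizer $p^*$ is the diffusion with drift $u^*$ for a classical solution of \eqref{eq:MFG}. The density $m$ is bounded below, and all spatial derivatives of $m,w,\varphi$ are bounded, uniformly for $D$ in bounded sets.
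\end{proposition}

\begin{proof}
Entropy has weakly compact sublevel sets and $\Phi(r(p))$ is weakly continuous, so a minimizer exists. Let $m_t$ be its marginals. Since $\mu_t>0$, the $c$-concave potential $\varphi_t$ with zero mean is unique and is the first variation of $W_2^2(\cdot,\mu_t)$ at $m_t$ \cite[Section 7.2]{San}. It is uniformly Lipschitz in $x$, and continuous in $t$ by uniqueness.

Differentiating along segments and using the convexity of $H$, we see that $p^*$ minimizes $\int\kappa_tp_t(\varphi_t)dt+\theta H(p|\mathsf W)$ subject to $p_0=m_0$. Therefore
\begin{equation}\label{eq:gibbs}
\frac{dp^*}{d\mathsf W}=\frac1{v_+(0,S_0)}\exp\Bigl(-\frac1\theta\int_0^T\kappa_t\varphi_t(S_t)\,dt\Bigr),\qquad m=v_+v_-,
\end{equation}
where $(\pm\partial_t+\varepsilon\Delta)v_\pm=\theta^{-1}\kappa\varphi v_\pm$, $v_+(T)=1$, and $v_-(0)=m_0/v_+(0)$.

By the Feynman--Kac formula, $v_\pm$ are bounded above and below and have the spatial regularity of $\varphi$. The regularity theorem gives $\varphi$ two more derivatives than $m$. Iterating proves the bounds, and interpolation gives continuity in time of all spatial derivatives. Finally, $w=-\theta\log v_+$ solves the HJB equation.
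\end{proof}

Fix a minimizer $p^*$ and put $\PP=(p^*)^{\otimes M}$, with expectation $\EE$. We evaluate $\Phi''$ at $r(p^*)$. Define
\begin{align*}
\B_t(\nu)&=W_2^2(\nu,\mu_t)-W_2^2(m_t,\mu_t)-(\nu-m_t)(\varphi_t)\ge0,\\
\G(p)&=\Phi(r(p))-\Phi(r(p^*))-\int_0^T\kappa_t\,(p_t-m_t)(\varphi_t)\,dt.
\end{align*}
The functional $\G$ is bounded and weakly continuous. By \eqref{eq:gibbs}, for $p_0=m_0$ and for admissible $P$,
\begin{equation}\label{eq:identity}
\J(p)-V=\theta H(p|p^*)+\G(p),\qquad M(J_M(P)-V)=\theta H(P|\PP)+ME_P\G(\hat p).
\end{equation}
With $h_t=r_t(p)-r_t(p^*)=(p_t-m_t)(\varphi_t)+\B_t(p_t)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\G(p)=\int_0^T\kappa_t\B_t(p_t)\,dt+\frac12\Phi''[h,h]+O\Bigl(\int_0^T|h_t|^3dt\Bigr).
\end{equation}
We also have
\begin{equation}\label{eq:fisher}
\varepsilon^2\int_0^TI(P_t|m_t^{\otimes M})\,dt\le E_P\sum_k\int_0^T|u_t^k-u^*(t,S_t^k)|^2dt=4\varepsilon H(P|\PP).
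\end{equation}
The equality is Girsanov's formula. The inequality follows by Cauchy--Schwarz from the entropy production identity for diffusions of finite energy \cite{Fol}, \cite[Section 7.4]{BKRS}:
\[
0\le H(P_T|m_T^{\otimes M})=\int_0^T\Bigl(E_P\Bigl[(u-u^*)\cdot\nabla\log\frac{P_t}{m_t^{\otimes M}}\Bigr]-\varepsilon I(P_t|m_t^{\otimes M})\Bigr)dt.
\]

We next describe the second variation. Let $g_t=\mathrm{Id}-\frac12\nabla^2\varphi_t$, and let
\[
L_t=-\div(m_tg_t^{-1}\nabla\,\cdot\,)
\]
be the linearized Monge--Amp\`ere operator. Let $\lambda_j>0$ be the nonzero eigenvalues of $m_t^{-1}L_t$, with eigenfunctions $e_j$ orthonormal in $L^2(m_t)$. We omit their dependence on $t$. By the min--max principle, $\lambda_j\asymp j^{2/d}$ uniformly in $t$. For $\sigma$ of zero mass, put
\[
\|\sigma\|_*^2=\int\sigma L_t^{-1}\sigma=\sum_j\frac{\sigma(e_j)^2}{\lambda_j},\qquad\|\sigma\|_\Lambda^2=\sum_{\lambda_j\le\Lambda}\frac{\sigma(e_j)^2}{\lambda_j}.
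\]
Since $d\le3$, the positive numbers $\delta_\Lambda=\sup_t(\sum_{\lambda_j>\Lambda}\lambda_j^{-2})^{1/2}$ tend to zero as $\Lambda\to\infty$.

Let $\HH$ be the space of centered functions in $L^2(p^*)$. It splits as $\HH_0\oplus\HH_1$, where $\HH_0$ consists of the functions of $S_0$. Put $\bar\varphi_t(\omega)=\varphi_t(\omega_t)-m_t(\varphi_t)$. The kernel
\begin{equation}\label{eq:A}
A(\omega,\omega')=\int_0^T\kappa_t\sum_j\frac{e_j(\omega_t)e_j(\omega'_t)}{\lambda_j}\,dt+\frac12\Phi''[\bar\varphi(\omega),\bar\varphi(\omega')]
\end{equation}
defines a symmetric Hilbert--Schmidt operator on $\HH$, with blocks $A_{ij}:\HH_j\to\HH_i$. If $\sigma_t^f$ is the time marginal of $fp^*$ and $\dot r_t^f=\sigma_t^f(\varphi_t)$, then
\[
\langle f,Af\rangle=\int_0^T\kappa_t\|\sigma_t^f\|_*^2\,dt+\tfrac12\Phi''[\dot r^f,\dot r^f].
\]

\begin{definition}
The profile $D$ is \emph{regular} if $\J$ has a unique minimizer and $\frac\theta2\|f\|_2^2+\langle f,Af\rangle>0$ for all nonzero $f\in\HH_1$.
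\end{definition}

Since $A$ is compact, this form is then coercive. With $K=2A/\theta$, define
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(A,\theta)=\frac\theta2\Bigl[\tr\bigl(K_{11}-\log(1+K_{11})\bigr)+\tr\bigl(K_{01}(1+K_{11})^{-1}K_{10}\bigr)\Bigr].
\end{equation}
Both terms are finite and nonnegative. As long as $1+K_{11}>0$, they depend continuously on $\theta$ and on $A$ in the Hilbert--Schmidt norm.

\subsection{Regularity of the Transport Cost}

In the next lemma we omit $t$. All constants are uniform in $t$.

\begin{lemma}\label{lem:B}
We have $\B(\nu)\asymp W_2^2(\nu,m)$, the function $\sqrt\B$ is Lipschitz for $W_2$, and
\begin{equation}\label{eq:low}
\B(\nu)\ge\|\nu-m\|_\Lambda^2-C_\Lambda\|\nu-m\|_\Lambda^3.
\end{equation}
Moreover, for each probability measure $\nu$ there is a continuous function $\psi$ with the following properties.
\begin{enumerate}
\item[(i)] $\B(\nu')\ge\B(\nu)+(\nu'-\nu)(\psi)$ for all $\nu'$.
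\item[(ii)] If $\pi$ couples $\nu$ with a density bounded by $2m$, then
\[
\int|\psi(x)-\psi(x')|\,d\pi\le C\B(\nu)+C\int|x-x'|^2d\pi.
\]
\item[(iii)] For every bounded $\sigma$ of zero mass,
\[
\bigl|\sigma(\psi)-2(\nu-m)(L^{-1}\sigma)\bigr|\le C\|\sigma\|_\infty\B(\nu)^{0.99}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $\R^d$, set $\phi=\frac12(|x|^2-\varphi)$ and
\[
\cc(x,y)=2\bigl[\phi(x)-\phi(y)-\nabla\phi(y)\cdot(x-y)\bigr].
\]
Then $\cc(x,y)=|x-\nabla\phi(y)|^2-\varphi(x)-|y-\nabla\phi(y)|^2+\varphi(y)$. Since $\nabla\phi$ is a diffeomorphism pushing $m$ to $\mu$, the number $\B(\nu)$ is the optimal transport cost between $\nu$ and $m$ for the cost $\min_{z\in\mathbb Z^d}\cc(x+z,y)$. As $\nabla^2\phi=g$,
\[
\cc\asymp|x-y|^2,\qquad|\nabla_x\cc|\le C\sqrt\cc,\qquad|x-y|_{g(y)}\le\sqrt{\cc}+C|x-y|^2.
\]
The first two relations, with Minkowski's inequality, prove the first two claims.

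Duality provides periodic Lipschitz functions $\psi,v$ such that
\[
\psi(x)=\min_y\,[\cc(x,y)+v(y)],\qquad\B(\nu)=\nu(\psi)-m(v).
\]
This gives (i). By the first-order condition in $y$, the optimal plan is induced by the map $X(y)=y+\frac12g^{-1}\nabla v(y)$, which pushes $m$ to $\nu$. In particular, $\int|X-y|^2dy\le C\B(\nu)$.

For smooth $\chi$, Taylor's formula and Cauchy--Schwarz yield
\[
(\nu-m)(\chi)=\int[\chi(X)-\chi]\,dm\le\Bigl(\B(\nu)\int\chi L\chi\Bigr)^{1/2}+C\|\chi\|_{C^2}\B(\nu).
\]
Taking $\chi$ in the span of the $e_j$ with $\lambda_j\le\Lambda$, we get $\|\nu-m\|_\Lambda\le\sqrt{\B(\nu)}+C_\Lambda\B(\nu)$. This implies \eqref{eq:low}.

Let $R(x)$ be the smallest value of $|x-y|$ over the minimizers $y$ in the formula for $\psi(x)$. It is bounded and periodic. Using such a $y$ as a competitor at $x'$, and then exchanging $x$ and $x'$, gives
\[
|\psi(x)-\psi(x')|\le C\bigl(R(x)^2+R(x')^2+|x-x'|^2\bigr).
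\]
Since $R(X(y))\le|X(y)-y|$, we have $\nu(R^2)\le C\B(\nu)$. To prove (ii), it remains to bound $\int R^2dx$ in the same way.

Let $y$ realize $R=R(x)>0$. Adding the minimality conditions at $x$ and at $X(y')$ gives, for almost every $y'$,
\[
(X(y')-x)\cdot(\nabla\phi(y')-\nabla\phi(y))\ge0.
\]
For $y'$ in a ball of radius $cR$ around $(x+y)/2$, uniform convexity and smoothness of $\phi$ give
\[
(y'-x)\cdot(\nabla\phi(y')-\nabla\phi(y))\le-cR^2.
\]
Hence $|X(y')-y'|\ge cR$ on this ball. Thus $R$ is bounded by a constant times the Hardy--Littlewood maximal function of $|X-y|$. It follows that $\int R^2dx\le C\B(\nu)$.

Finally, let $\chi=L^{-1}\sigma$. The $W^{2,p}$ estimate gives $\|\nabla\chi\|_{C^{0.98}}\le C\|\sigma\|_\infty$. Therefore
\begin{align*}
(\nu-m)(\chi)&=\int\nabla\chi\cdot(X-y)\,dm+O\Bigl(\|\sigma\|_\infty\int|X-y|^{1.98}dm\Bigr)\\
&=\tfrac12\sigma(v)+O\bigl(\|\sigma\|_\infty\B(\nu)^{0.99}\bigr).
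\end{align*}
Moreover, $|\psi(y)-v(y)|\le|\psi(y)-\psi(X(y))|+\cc(X(y),y)$. So $\int|\psi-v|\le C\B(\nu)$ by (ii), and (iii) follows.
\end{proof}

\begin{proposition}\label{prop:generic}
The regular profiles form an open dense subset of the positive functions in $C([0,T])$. If $a$ is concave, every profile is regular.
\end{proposition}

\begin{proof}
If $a$ is concave, then $\Phi$ is convex. Hence $\G\ge0$ and $A\ge0$, and the claim follows from \eqref{eq:identity}.

For bounded $\sigma$ of zero mass, the convex function $s\mapsto\B(m+s\sigma)$ is $O(s^2)$ by \eqref{eq:peyre}. By Lemma~\ref{lem:B}, it has a subgradient $2s\|\sigma\|_*^2+O(|s|^{1.98})$. Thus, for bounded $f\in\HH_1$,
\begin{equation}\label{eq:second}
\J((1+sf)p^*)-V=s^2\bigl(\tfrac\theta2\|f\|_2^2+\langle f,Af\rangle\bigr)+o(s^2).
\end{equation}

\emph{Density.} Write $\J_D$ for $\J$ and $Q(p)$ for $Q(r(p))$. For small $\eta>0$, let $p^*$ minimize $\J_D(p)-\eta\|Q(p)\|_{L^2(0,T)}^2$, and put $\tilde D=D-2\eta Q(p^*)$. Expanding the square gives
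\[
\J_{\tilde D}(p)-\J_{\tilde D}(p^*)\ge\eta\|Q(p)-Q(p^*)\|_{L^2}^2.
\]
Any minimizer $p$ of $\J_{\tilde D}$ therefore has the same $Q$ as $p^*$, and hence the same $r$. Then $\G(p)\ge0$ by \eqref{eq:taylor}, and $p=p^*$ by \eqref{eq:identity}.

By \eqref{eq:second} and the density of bounded functions, every $f\in\HH_1$ satisfies
\[
\tfrac\theta2\|f\|_2^2+\langle f,Af\rangle\ge\eta\int_0^TQ_t^2\Bigl(\int_0^ta'(r_s)\dot r_s^f\,ds\Bigr)^2dt.
\]
The right side is positive unless $\dot r^f=0$, and in that case $\langle f,Af\rangle\ge0$. So $\tilde D$ is regular.

\emph{Openness.} Let $D_n\to D$ with $D$ regular, and let $p_n$ be any minimizers for $D_n$. By compactness and uniqueness, $p_n\to p^*$. The uniform bounds of Proposition~\ref{prop:MF} show that the densities and potentials converge with all their spatial derivatives. Then $dp_n/dp^*\to1$ uniformly, by \eqref{eq:gibbs}. Hence the second variation at $p_n$ is at least $c\|f\|_2^2$ for large $n$.

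If $(1+f_n)p_n$ is another minimizer, the same argument gives $\|f_n\|_\infty\to0$. Apply \eqref{eq:identity}, \eqref{eq:taylor} and \eqref{eq:low} at $p_n$. Since $\B_t\le C\|f_n\|_2^2$ and $\|\sigma^f\|_*^2-\|\sigma^f\|_\Lambda^2\le\|f\|_2^2/\Lambda$, we obtain
\[
0\ge\bigl(c-C/\Lambda-C_\Lambda\|f_n\|_\infty\bigr)\|f_n\|_2^2.
\]
Taking first $\Lambda$ and then $n$ large gives $f_n=0$.
\end{proof}

\subsection{Linearization for Correlated Defenders}

Put
\[
F_t=M\B_t(\hat m_t),\qquad F_t^\Lambda=M\|\hat m_t-m_t\|_\Lambda^2.
\]
We fix $t$ and omit it again. By Lemmas~\ref{lem:resample} and~\ref{lem:B}, $\sqrt F$ is $C$-Lipschitz on $(\T^d)^M$, and $\EE F\le CM^{1/3}$. The next proposition is the central estimate. It says that a law with bounded Fisher information can hardly change the mean of $F-F^\Lambda$, although this mean diverges.

\begin{proposition}\label{prop:static}
For a law $P$ on $(\T^d)^M$, let $I=I(P|m^{\otimes M})$ and
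\[
\mathcal E(P)=E_P[F-F^\Lambda]-\EE[F-F^\Lambda].
\]
If $M\ge M_0(\Lambda)$, then
\[
\mathcal E(P)\ge-C\delta_\Lambda(1+I)-C_\Lambda ME_P\|\hat m-m\|_\Lambda^3.
\]
If $P\le C_0m^{\otimes M}$ and $M\ge M_0(\Lambda,C_0)$, then $|\mathcal E(P)|\le C\delta_\Lambda(1+I)$. The constant $C$ does not depend on $\Lambda$ or $C_0$, and no constant depends on $t$.
\end{proposition}

\begin{proof}
Write $H=H(P|m^{\otimes M})\le CI$. We use cells of side $\ell=1/\lceil M^{0.1}\rceil$, so that $Mm(\square)\ge cM^{0.7}$. For a vector $n=(n_\square)$ of cell counts with sum $M$, put
\begin{gather*}
\rho_n=\sum_\square\frac{n_\square}Mm_\square,\qquad z(n)=\|\rho_n/m-1\|_\infty,\\
q(n)=M\|\rho_n-m\|_*^2,\qquad\bar F(n)=\EE[F\mid n].
\end{gather*}
Then $E_{\tilde P}F=E_P\bar F(n)$.

\emph{Step 1: increments of $\bar F$.} Let $z(n),z(n')\le\frac12$ and $\sigma=\rho_{n'}-\rho_n$. Draw $n_\square$ independent points from $m_\square$ in each cell. Let $\hat m_\square$ be their empirical measure, and let $\hat m$ be that of all the points. The quantity
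\[
\mathfrak e=\sum_\square\frac{n_\square}MW_2^2(\hat m_\square,m_\square)
\]
has mean at most $C\ell^2(M\ell^d)^{-2/3}\le CM^{-2/3}$. By the triangle inequality and \eqref{eq:peyre},
\begin{equation}\label{eq:Fbar}
\bar F(n)\le C\bigl(M^{1/3}+q(n)\bigr).
\end{equation}

In each cell, delete $(n_\square-n'_\square)^+$ uniformly chosen points and add $(n'_\square-n_\square)^+$ fresh ones. The resulting measure $\hat m'$ has the conditional law given $n'$. Apply Lemma~\ref{lem:B}(i) at $\nu=\hat m$, and average over the deletions and additions:
\[
E[\B(\hat m')\mid\hat m]-\B(\hat m)\ge\sigma(\psi)-\sum_\square\frac{(n_\square-n'_\square)^+}M(\hat m_\square-m_\square)(\psi).
\]
Since $|n_\square-n'_\square|\le C\|\sigma\|_\infty n_\square$, part (ii) bounds the last sum by $C\|\sigma\|_\infty(\B(\hat m)+\mathfrak e)$. By part (iii), the right side is therefore at least
\[
2(\hat m-m)(L^{-1}\sigma)-C\|\sigma\|_\infty\bigl(\B(\hat m)^{0.99}+\mathfrak e\bigr).
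\]
Take expectations. We use $E\hat m=\rho_n$, Jensen's inequality, \eqref{eq:Fbar}, and the bound $x^{0.99}\le M^{1/150}x$ for $x\ge M^{-2/3}$. This gives
\begin{equation}\label{eq:increment}
(\bar F-q)(n')-(\bar F-q)(n)\ge-M\|\sigma\|_*^2-C\|\sigma\|_\infty M^{1/150}\bigl(M^{1/3}+q(n)\bigr).
\end{equation}

\emph{Step 2: summing the increments.} Fix a count vector $\bar n$ with $|\bar n_\square-Mm(\square)|\le1$. Then $q(\bar n)\le CM^{-0.4}$. Call $n$ \emph{good} if $z(n)\le M^{-0.15}$.

For good $n$, divide the segment from $(Mm(\square))_\square$ to $n$ into $N=\lceil M^{0.2}\rceil$ equal parts. Round the division points, by at most one in each coordinate, to count vectors $\bar n=n^0,n^1,\dots,n^N=n$. Rounding changes a density by at most $CM^{-0.7}$. Hence $q(n^i)\le2q(n)+C$, and the increments $\sigma^i=\rho_{n^{i+1}}-\rho_{n^i}$ satisfy
\[
\sum_i\|\sigma^i\|_\infty\le C\bigl(z(n)+M^{-0.5}\bigr),\qquad\sum_iM\|\sigma^i\|_*^2\le CM^{-0.2}(1+q(n)).
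\]
Sum \eqref{eq:increment} along this chain in both directions. As $\frac13+\frac1{150}=0.34$, every good $n$ satisfies
\begin{equation}\label{eq:good}
|\bar F(n)-\bar F(\bar n)-q(n)|\le CM^{0.34}z(n)+CM^{-0.14}(1+q(n)).
\end{equation}

For $y\le1$, Bernstein's inequality gives $m^{\otimes M}(z\ge y)\le CM^{0.3}\exp(-cM^{0.7}y^2)$. By the entropy inequality,
\begin{equation}\label{eq:bad}
\begin{gathered}
P(n\text{ is not good})\le CM^{-0.4}(1+H),\\
M^{0.34}E_P[z;\,n\text{ good}]\le CM^{-0.01}\sqrt{\log M+H}.
\end{gathered}
\end{equation}

\emph{Step 3: high and low modes.} Write $q=q^\Lambda+q'$, where $q^\Lambda=M\|\rho_n-m\|_\Lambda^2$. Then $q'=\frac1M\sum_{k,l}\kk(x_k,x_l)\ge0$, where $\kk$ is the average of $\sum_{\lambda_j>\Lambda}\lambda_j^{-1}e_j\otimes e_j$ over pairs of cells. This kernel is centered in each variable, and $\|\kk\|_2\le\delta_\Lambda$. By the Sobolev inequality,
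\[
|\kk|\le\max_\square\|m_\square-m\|_*^2\le C\max_\square\|m_\square-m\|_{L^{6/5}}^2\le CM^{0.1}.
\]
The same bound shows that $\EE q\le CM^{0.1}$.

By \eqref{eq:hoef}, the diagonal part of $q'$ differs from $\EE q'$ by $o(1)(1+H)$ in $L^1(P)$. The off-diagonal part $\U(\kk)$ is at least $-CM^{0.1}$, whereas the truncation level in \eqref{eq:GLZ} is $c\delta_\Lambda^3M^{0.8}$. Thus, for large $M$,
\begin{equation}\label{eq:high}
E_P(q'-\EE q')^-\le C\delta_\Lambda(1+H).
\end{equation}
If $P\le C_0m^{\otimes M}$, the truncation level is exceeded with superpolynomially small probability. Then \eqref{eq:high} also holds for $|q'-\EE q'|$.

For $\lambda_j\le\Lambda$, the quantity $(\hat m-\rho_n)(e_j)$ is an average of centered terms bounded by $C_\Lambda\ell$. So \eqref{eq:hoef} gives
\begin{equation}\label{eq:lowmodes}
\begin{gathered}
E_PF^\Lambda\le C_\Lambda(1+H),\qquad E_P|q^\Lambda-F^\Lambda|\le C_\Lambda\ell(1+H),\\
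ME_P\|\hat m-\rho_n\|_\Lambda^3\le C_\Lambda\ell^3(1+H).
\end{gathered}
\end{equation}

\emph{Step 4: conclusion.} Let $c_M=\bar F(\bar n)+\EE q'$, so that $0\le c_M\le CM^{1/3}$. For good $n$, use \eqref{eq:good} and
\[
(1-CM^{-0.14})q'\ge\EE q'-(q'-\EE q')^--CM^{-0.04}.
\]
For the other $n$, Jensen's inequality and \eqref{eq:low} give
\[
\bar F(n)\ge M\B(\rho_n)\ge q^\Lambda-C_\Lambda M\|\rho_n-m\|_\Lambda^3.
\]
Omitting $c_M$ on this event costs $o(1)(1+H)$, by \eqref{eq:bad}. Combining \eqref{eq:bad}--\eqref{eq:lowmodes}, we obtain
\begin{equation}\label{eq:tilde}
E_{\tilde P}F\ge c_M+E_PF^\Lambda-C\delta_\Lambda(1+H)-C_\Lambda ME_P\|\hat m-m\|_\Lambda^3.
\end{equation}
If $P\le C_0m^{\otimes M}$, then $n$ is good outside an event of superpolynomially small probability, and $E_Pq\le CC_0M^{0.1}$. The same estimates then give
\begin{equation}\label{eq:tilde2}
|E_{\tilde P}F-c_M-E_PF^\Lambda|\le C\delta_\Lambda(1+H).
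\end{equation}

By Lemma~\ref{lem:resample}, $|\sqrt{E_PF}-\sqrt{E_{\tilde P}F}|\le C\ell^2\sqrt I$. Young's inequality yields
\[
|E_PF-E_{\tilde P}F|\le M^{-0.37}E_{\tilde P}F+CM^{-0.03}I.
\]
Since $M^{-0.37}(c_M+E_PF^\Lambda)=o(1)(1+H)$, both \eqref{eq:tilde} and \eqref{eq:tilde2} remain true with $E_PF$ in place of $E_{\tilde P}F$ and $I$ in place of $H$. Finally, \eqref{eq:tilde2} for $P=m^{\otimes M}$ gives $c_M=\EE[F-F^\Lambda]+O(\delta_\Lambda)$.
\end{proof}

\subsection{The Main Result}

We need two more lemmas. Call a sequence of admissible laws $P_M$ \emph{concentrated} if $P_M(|(\hat p-p^*)(f)|>y)$ decays exponentially in $M$ for every bounded measurable $f$ and every $y>0$. In that case $\hat p$ leaves any weak neighborhood of $p^*$ with exponentially small probability. Sequences with $P_M\le C_0\PP$ are concentrated.

\begin{lemma}\label{lem:conc}
Suppose that $p^*$ is the only minimizer of $\J$. Then the optimal laws $P_M^{\rm opt}$ for $V_M$ are concentrated. If $P_M$ are product laws with $J_M(P_M)\le V_M+C/M$, then they are concentrated and $H(P_M|\PP)=o(M)$.
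\end{lemma}

\begin{proof}
By \eqref{eq:identity} and the Gibbs variational principle,
\[
\frac{dP_M^{\rm opt}}{d\PP}=\frac{e^{-M\G(\hat p)/\theta}}{Z},\qquad Z=\EE\bigl[e^{-M\G(\hat p)/\theta}\bigm|S_0\bigr],
\]
and $M(J_M(P)-V_M)=\theta H(P|P_M^{\rm opt})$ for admissible $P$.

Let $\eta>0$. By Sanov's theorem and Markov's inequality, the bounds $Z\ge\frac12e^{-\eta M}$ and $W_2(\hat m_0,m_0)\le\eta$ hold outside an exponentially unlikely set of initial positions. Let $\mathcal C\subset\mathcal P(\Omega)$ be closed, with $p^*\notin\mathcal C$. By Varadhan's upper bound, the remaining part of $P_M^{\rm opt}(\hat p\in\mathcal C)$ has exponential rate at most
\[
\eta-\inf\bigl\{H(p|p^*)+\G(p)/\theta:\ p\in\mathcal C,\ W_2(p_0,m_0)\le\eta\bigr\}.
\]
This is negative for small $\eta$, by compactness of the entropy sublevel sets, \eqref{eq:identity}, and uniqueness.

In particular, for every $\eta>0$ we have $|\G(\hat p)|<\theta\eta$ and $dP_M^{\rm opt}/d\PP\le2e^{2\eta M}$ outside an event of exponentially small $P_M^{\rm opt}$-probability. Hoeffding's inequality under $\PP$ now proves the first claim.

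For the product laws, $H(P_M|P_M^{\rm opt})$ is bounded. By the entropy inequality, $\G(\hat p)\to0$ in $P_M$-probability. Since $V_M\le J_M(\PP)\to V$, identity \eqref{eq:identity} gives $H(P_M|\PP)=o(M)$. By Pinsker's inequality, the factors satisfy $\frac1M\sum_k\|p^k-p^*\|_{TV}\to0$. Hoeffding's inequality under $P_M$ completes the proof.
\end{proof}

Given $\delta>0$, choose finitely many bounded orthonormal functions $f_i$, each in $\HH_0$ or $\HH_1$, such that the compression $A'$ of $A$ to their span satisfies $\|A-A'\|_{HS}\le\delta$. Put $\zeta=\sqrt M(\hat p-p^*)$ and $Y=(\zeta(f_i))_i=(Y_0,Y_1)$, split according to $\HH_0\oplus\HH_1$. Define
\[
\mathcal S_{\theta'}(P)=\theta'H(P|\PP)+E_P[Y\cdot A'Y]-\tr A'.
\]

\begin{lemma}\label{lem:reduce}
There is a constant $C_1$, independent of $\delta$, such that every concentrated sequence satisfies, for large $M$,
\[
M\bigl(J_M(P_M)-J_M(\PP)\bigr)\ge\mathcal S_{\theta-C_1\delta}(P_M)-C_1\delta.
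\]
If $P_M\le C_0\PP$, the left side is also at most $\mathcal S_{\theta+C_1\delta}(P_M)+C_1\delta$ for large $M$.
\end{lemma}

\begin{proof}
Write $P=P_M$ and $H=H(P|\PP)$, and fix $\Lambda$ with $\delta_\Lambda\le\delta$. The variable $\Xi=\sup_tW_2(\hat m_t,m_t)$ exceeds any fixed positive level with exponentially small probability. Let $F_t^+=(F_t-2\EE F_t)^+$, so that $F_t^+\le2(\sqrt{F_t}-\EE\sqrt{F_t})^2$. We have
\begin{gather*}
M\|\hat m_t-m_t\|_\Lambda^3\le C_\Lambda\Xi F_t^\Lambda,\qquad M^{-1/2}|\zeta(\bar\varphi_t)|^3\le C\Xi\,\zeta(\bar\varphi_t)^2,\\
F_t^2/M\le CM^{-1/3}+C\Xi^2F_t^+.
\end{gather*}
The variables $F_t^\Lambda$, $\zeta(\bar\varphi_t)^2$ and $F_t^+$ are bounded by $C_\Lambda M$. Their $P$-means are at most $C_\Lambda(1+H)$, by \eqref{eq:hoef} and Gaussian concentration. Hence the three left sides have $P$-mean $o(1)(1+H)$, uniformly in $t$.

In \eqref{eq:taylor} for $p=\hat p$ we have $\sqrt Mh_t=\zeta(\bar\varphi_t)+F_t/\sqrt M$. Therefore
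\begin{equation}\label{eq:expand}
ME_P\G(\hat p)=E_P\Bigl[\int_0^T\kappa_tF_t\,dt+\frac12\Phi''[\zeta(\bar\varphi),\zeta(\bar\varphi)]\Bigr]+o(1)(1+H).
\end{equation}
Subtract the same formula for $\PP$. By Proposition~\ref{prop:static} and \eqref{eq:fisher}, we may then replace $F_t$ by $F_t^\Lambda$ at a cost $C\delta(1+H)$. The replacement gives a lower bound in general, and a two-sided bound if $P\le C_0\PP$.

After the replacement, the expression in brackets equals $\iint A^\Lambda\,d\zeta\,d\zeta$. Here $A^\Lambda$ is the bounded continuous kernel obtained by keeping only $\lambda_j\le\Lambda$ in \eqref{eq:A}. The kernel $\kk=A^\Lambda-A'$ is bounded and centered in each variable, $\|\kk\|_2\le C\delta$, and
\[
\iint A^\Lambda\,d\zeta\,d\zeta=Y\cdot A'Y+\U(\kk)+\int\kk(\omega,\omega)\,d\hat p(\omega).
\]
By concentration, the mean of the last term has the same limit under $P$ and $\PP$. Also, $|\U(\kk)|/M=|\iint\kk\,d\hat p\,d\hat p|+O(1/M)$ exceeds any fixed positive level with exponentially small probability. So \eqref{eq:GLZ} gives $E_P|\U(\kk)|\le C\delta(1+H)$ for large $M$. We conclude with \eqref{eq:identity}, $\EE\U(\kk)=0$, and $\EE[Y\cdot A'Y]=\tr A'$.
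\end{proof}

Let
\[
b_M(t)=\EE W_2^2(\hat m_t,\mu_t)-W_2^2(m_t,\mu_t)=\frac1M\EE F_t
\]
be the bias of the matching problem for $M$ independent samples from $m_t$.

\begin{theorem}[Value of Communication]\label{thm:main}
Let $d\in\{2,3\}$ and $T,\varepsilon,\alpha>0$. Suppose that Assumptions~\ref{A1} and~\ref{A2} hold and that $D$ is regular. Then $0<\Gamma<\infty$, and
\begin{align}
V_M^{\rm dec}-V_M&=\frac\Gamma M+o\Bigl(\frac1M\Bigr),\qquad V_M^{\rm dec}=J_M(\PP)+o\Bigl(\frac1M\Bigr),\label{eq:main1}\\
J_M(\PP)&=V+\int_0^T\kappa_tb_M(t)\,dt+\frac1{2M}E_{p^*}\Phi''[\bar\varphi,\bar\varphi]+o\Bigl(\frac1M\Bigr).\label{eq:main2}
\end{align}
Moreover, the optimal centralized controls satisfy
\[
\sup_M\ E\sum_{k=1}^M\int_0^T|u_t^k-u^*(t,S_t^k)|^2dt<\infty.
\]
\end{theorem}

\begin{proof}
Formula \eqref{eq:main2} is \eqref{eq:expand} for $P=\PP$.

Let $\delta$ be small and $|\theta'-\theta|\le(C_1+1)\delta$, so that $\theta'/2+A'_{11}>0$. Let $\mathcal N$ denote the standard Gaussian measure, and define
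\[
Z(y_0)=\int e^{-y\cdot A'y/\theta'}\,\mathcal N(dy_1),\qquad\Psi(y)=-\frac{y\cdot A'y}{\theta'}-\log Z(y_0).
\]
Completing the square shows that $\log Z$ is a quadratic polynomial and that
\[
\theta'\int\log Z\,d\mathcal N+\tr A'=\Gamma(A',\theta').
\]
Under every admissible law, $Y_0$ has zero mean and identity covariance. Hence
\begin{equation}\label{eq:square}
\mathcal S_{\theta'}(P)=\theta'\bigl(H(P|\PP)-E_P\Psi(Y)\bigr)-\Gamma(A',\theta').
\end{equation}

\emph{Lower bound for $V_M$.} The measure $e^\Psi\mathcal N$ is a Gaussian probability measure, so $\Psi(y)\le\frac{1-c}2|y|^2+C$ for some $c\in(0,1)$. Bernstein's inequality, applied on a fine net of directions, gives $\eta>0$ such that
\[
\PP(|Y|\ge y)\le Ce^{-(1-c/2)y^2/2}\qquad\text{for }y\le\eta\sqrt M.
\]
The variables $\exp(\Psi(Y)1_{\{|Y|\le\eta\sqrt M\}})$ are therefore uniformly integrable under $\PP$. By the central limit theorem, their means tend to one. The entropy inequality now shows that every concentrated sequence satisfies
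\[
\liminf_M\bigl(H(P_M|\PP)-E_{P_M}\Psi(Y)\bigr)\ge0.
\]
Take $\theta'=\theta-(C_1+1)\delta$. Lemmas~\ref{lem:conc} and~\ref{lem:reduce} give
\[
0\ge M\bigl(V_M-J_M(\PP)\bigr)\ge\delta H(P_M^{\rm opt}|\PP)-\Gamma(A',\theta')-C_1\delta-o(1).
\]
Thus $H(P_M^{\rm opt}|\PP)$ is bounded, which by \eqref{eq:fisher} is the last claim of the theorem. Letting $\delta\to0$ yields $\liminf M(V_M-J_M(\PP))\ge-\Gamma$.

\emph{Upper bound for $V_M$.} Take $\theta'=\theta+C_1\delta$. For a smooth compactly supported function $\chi$ with $0\le\chi<1$, let
\[
\varrho(y)=\chi(y)e^{\Psi(y)}+1-\int(\chi e^\Psi)(y_0,y_1')\,\mathcal N(dy_1').
\]
This function is Lipschitz, bounded, and bounded away from zero, and $\int\varrho\,\mathcal N(dy_1)=1$. Define an admissible law by
\[
\frac{dP_M}{d\PP}=\frac{\varrho(Y)}{\EE[\varrho(Y)\mid S_0]}.
\]
Given the initial positions, $Y_1$ is a normalized sum of independent, bounded, centered vectors. Their average covariance tends to the identity by the law of large numbers. By Lindeberg's theorem, the denominator tends to one in probability. Hence
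\[
H(P_M|\PP)-E_{P_M}\Psi(Y)\longrightarrow\int(\log\varrho-\Psi)\varrho\,d\mathcal N.
\]
As $\chi\uparrow1$, this integral tends to zero by dominated convergence, because $\varrho\le1+e^\Psi$. Lemma~\ref{lem:reduce} and \eqref{eq:square}, followed by $\delta\to0$, give $\limsup M(V_M-J_M(\PP))\le-\Gamma$.

\emph{Decentralized laws.} Clearly $V_M^{\rm dec}\le J_M(\PP)$. Choose product laws with $J_M(P_M)\le V_M^{\rm dec}+M^{-2}$. By the lower bound for $V_M$, Lemma~\ref{lem:conc} applies to them. Since $\frac1M\sum_k\|p^k-p^*\|_{TV}\to0$, the covariance of $Y$ tends to the identity, and $y=E_{P_M}Y$ is $o(\sqrt M)$. Also $y_0=0$. The entropy inequality for the function $y\cdot Y$ gives
\[
|y|^2\le H(P_M|\PP)+\bigl(\tfrac12+o(1)\bigr)|y|^2.
\]
With $\theta'=\theta-C_1\delta$, it follows that
\[
\mathcal S_{\theta'}(P_M)\ge\bigl(\theta'/2-o(1)\bigr)|y_1|^2+y_1\cdot A'_{11}y_1-o(1)\ge-o(1).
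\]
Lemma~\ref{lem:reduce} and $\delta\to0$ complete the proof of \eqref{eq:main1}.

\emph{Positivity of $\Gamma$.} It suffices to show that $A_{11}\ne0$. The second term in \eqref{eq:A} is of trace class, since $f\mapsto\dot r^f$ is Hilbert--Schmidt. The first term is nonnegative, and its trace on $\HH_1$ is
\[
\int_0^T\kappa_t\sum_j\frac{1-\|E_{p^*}[e_j(S_t)\mid S_0]\|_2^2}{\lambda_j}\,dt.
\]
For $t>0$ the transition density of $p^*$ is bounded, so $\sum_j\|E_{p^*}[e_j(S_t)\mid S_0]\|_2^2<\infty$. Since $\sum_j\lambda_j^{-1}=\infty$ for $d\ge2$, the trace is infinite. Hence $A_{11}\ne0$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:B} and the classical matching rates \cite{AKT,AST,GT}, $b_M(t)$ has order $\log M/M$ for $d=2$ and $M^{-2/3}$ for $d=3$, uniformly in $t$. So $V_M-V$ has the same order. For $d=2$, the semidiscrete form of \cite[Theorem 1]{Xu} gives $b_M(t)\sim\frac{\log M}{4\pi M}\int\sqrt{\det g_t}$. Theorem~\ref{thm:main} then yields
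\[
V_M-V\sim\frac{\log M}{4\pi M}\int_0^T\kappa_t\int_{\T^2}\sqrt{\det g_t}\,dx\,dt.
\]
We make no claim for $d\ge4$ or for profiles that are not regular.
\end{remark}

\section{Cheap Control in the Plane}\label{sec:cheap}

We now let the price of control vanish with $M$, keeping all other data fixed.

\subsection{Assumptions}

\begin{hyp}\label{A3}
We have $d=2$, $m_0=\mu_0$, $D\in C^\infty([0,T])$, and $\alpha=M^{-\gamma}$ with $0<\gamma<2$. If $\gamma<1$, then $\partial_t\mu=\varepsilon\Delta\mu$ for $t$ near $0$ and near $T$.
\end{hyp}

The attackers may otherwise move in any smooth way. We put $\kappa^0=\kappa[0]$ and
\[
\bar\kappa=\int_0^T\kappa_t^0\,dt=-a'(0)\int_0^TtD(t)e^{-a(0)t}dt.
\]
The value $V$ is computed with the same $\alpha$ as $V_M$. We do not assume that $D$ is regular.

\subsection{Reduction to a Matching Problem}

The bounds of Proposition~\ref{prop:MF} are not uniform in $\alpha$, so we use an approximate solution of \eqref{eq:MFG}. In this section $m,u^*,p^*,\PP$ and $\G$ refer to that solution.

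\begin{lemma}\label{lem:approx}
There is a diffusion $p^*$ with initial law $m_0$ whose drift $u^*$ is bounded in every $C^k$, uniformly in $M$, and which has the following properties. The Kantorovich potential from its marginal $m_t$ to $\mu_t$ is $O(\alpha)$ in every $C^k$. Uniformly over admissible $P$,
\begin{equation}\label{eq:identity2}
M(J_M(P)-V)=\theta H(P|\PP)+ME_P\G(\hat p)+O(1).
\end{equation}
For every small $\eta>0$ and all large $M$, with $\mathsf d_t=W_2(p_t,m_t)$,
\begin{equation}\label{eq:G}
(1-C\eta)\int_0^T\kappa_t^0\min(\mathsf d_t^2,\eta)\,dt\le\G(p)\le\int_0^T\bigl((1+\eta)\kappa_t^0\mathsf d_t^2+C\mathsf d_t^4\bigr)dt.
\end{equation}
\end{lemma}

\begin{proof}
Start with $\varphi^{(0)}=0$. Given a small smooth $\varphi^{(j)}$, set
\[
m^{(j)}=\mu\bigl(t,x-\tfrac12\nabla\varphi^{(j)}\bigr)\det\bigl(\mathrm{Id}-\tfrac12\nabla^2\varphi^{(j)}\bigr).
\]
Then $\varphi^{(j)}$ is the Kantorovich potential from $m^{(j)}$ to $\mu$. Let $w^{(j)}$ be the solution with zero spatial mean of
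\[
\div(m^{(j)}\nabla w^{(j)})=2\alpha(\partial_t-\varepsilon\Delta)m^{(j)}.
\]
The FP equation holds exactly, and $w^{(j)}=O(\alpha)$. If $\gamma\ge1$, we stop at $j=0$. The HJB equation and its terminal condition then hold up to $O(\alpha)=O(1/M)$.

If $\gamma<1$, we continue with
\[
\varphi^{(j+1)}=\frac{-\partial_tw^{(j)}-\varepsilon\Delta w^{(j)}+|\nabla w^{(j)}|^2/(4\alpha)}{\kappa[W_2^2(m^{(j)},\mu)]}.
\]
By induction, all the $\varphi^{(j)}$ and $w^{(j)}$ vanish outside one compact subinterval of $(0,T)$, on which the denominator is bounded below. The iteration has the form $\varphi^{(j+1)}=\alpha\mathcal T(\varphi^{(j)})$. The map $\mathcal T$ does not depend on $\alpha$, and it is Lipschitz near zero from $C^{k+k_0}$ to $C^k$, for a fixed $k_0$ and every $k$. So $\varphi^{(j+1)}-\varphi^{(j)}=O(\alpha^{j+1})$ in every $C^k$. We stop at $j=\lceil1/\gamma\rceil$, where the HJB residual is again $O(1/M)$.

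In both cases, It\^o's formula for $w(t,S_t^k)$ gives \eqref{eq:identity} with $\J(p^*)$ in place of $V$, up to an error $O(1/M)$ per defender.

Since $g=\mathrm{Id}+O(\alpha)$, we have $\B_t(p_t)=(1+O(\alpha))\mathsf d_t^2$. Also,
\[
|(p_t-m_t)(\varphi_t)|\le C\alpha\mathsf d_t,\qquad\kappa_t=(1+O(\alpha))\kappa_t^0\asymp T-t,
\]
and $|\Phi''(r)[h,h]|\le C\int(T-t)h_t^2dt$ for all $r$. Taylor's formula gives the upper bound in \eqref{eq:G}.

For the lower bound, use the monotonicity of $\Phi$ to replace the increment $h_t$ by the smaller increment
\[
h_t'=(p_t-m_t)(\varphi_t)+\min(\B_t(p_t),\eta).
\]
For large $M$ we have $r_t(p^*)+h'_t\ge0$ and $|h_t'|^2\le3\eta\min(\B_t(p_t),\eta)$. Taylor's formula then gives the lower bound. In particular $\G\ge0$, so $V=\J(p^*)+O(1/M)$, and \eqref{eq:identity2} follows.
\end{proof}

From now on we put $F_t=MW_2^2(\hat m_t,m_t)$. Its square root is $1$-Lipschitz. The next lemma adapts the dual argument of \cite{AST} to points with different laws.

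\begin{lemma}\label{lem:lower}
Fix $\beta\in(0,1)$ and $\eta>0$. Let $x_1,\dots,x_M$ be independent, with densities $p_k$ such that $\frac1M\sum_k\|p_k\|_{BV}\le M^{\beta/2}$. Then, uniformly in $t$ and in the $p_k$,
\[
E\min(F_t,\eta M)\ge(1-\beta-o(1))\frac{\log M}{4\pi}.
\]
If all the $p_k$ are equal, $1-\beta$ can be replaced by $1$.
\end{lemma}

\begin{proof}
We omit $t$. We may assume that the left side is at most $\log M$. Then $\bar p=\frac1M\sum_kp_k$ satisfies $W_1(\bar p,m)\le C_\eta\sqrt{\log M/M}$. Mollifying at scale $M^{-(1+\beta)/4}$ and using the $BV$ bound shows that $\|\bar p-m\|_{L^1}\to0$. Hence the set $O=\{\bar p\le2m\}$ satisfies $\int_O\bar p/m\to1$.

For small $\delta>0$, define
\[
\K(x)=\sum_{\substack{\xi\in\mathbb Z^2\\M^{\beta/2}\le|\xi|\le M^{1/2-\delta}}}\frac{e^{2\pi i\xi\cdot x}}{4\pi^2|\xi|^2},\qquad\chi=\frac1m\,\K*\bigl(1_O(\hat m-\bar p)\bigr).
\]
We have
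\[
\K(0)=\|\nabla\K\|_2^2=\frac{1-\beta-2\delta}{4\pi}\log M+O(1),\qquad\|\K\|_2+\bigl\||x|\nabla\K\bigr\|_2\le C.
\]
The last bound follows from Parseval's identity applied to the first differences of the Fourier coefficients of $\nabla\K$.

By independence and $E\chi=0$,
\[
ME(\hat m-m)(\chi)=\K(0)\int_O\frac{\bar p}m-\frac1M\sum_k\int_Op_k\,\Bigl(\K*\frac{p_k}m\Bigr).
\]
The Fourier coefficients of $p_k/m$ are at most $C\|p_k\|_{BV}/|\xi|$. So $\|\K*(p_k/m)\|_\infty\le CM^{-\beta/2}\|p_k\|_{BV}$, and the last average is $O(1)$. Bounding variances by second moments, we also get
\begin{align*}
ME\int|\nabla\chi|^2dm&\le\int_O\bar p(y)\int\Bigl|\nabla_x\frac{\K(x-y)}{m(x)}\Bigr|^2m(x)\,dx\,dy\\
&=\K(0)\int_O\frac{\bar p}m+O(\sqrt{\log M}).
\end{align*}

For each derivative of $\K$ of order at most two, the supremum norm and the squared $L^2$ norm are at most $CM^{1-2\delta}$. Since $\bar p\le2m$ on $O$, Bernstein's inequality and a union bound over a grid of polynomial size give $\|\chi\|_{C^2}\le M^{-\delta/2}$, outside an event of superpolynomially small probability. On that event all quantities are polynomially bounded, so it is negligible.

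Taylor's formula along an optimal plan gives
\[
2(\hat m-m)(\chi)-\int|\nabla\chi|^2dm\le(1+\|\nabla^2\chi\|_\infty)W_2^2(\hat m,m).
\]
When $\|\chi\|_{C^2}\le M^{-\delta/2}$ and $M$ is large, the left side is also at most $\eta$. Taking expectations gives $E\min(F,\eta M)\ge(1-o(1))\K(0)$. Now let $\delta\to0$.

If the $p_k$ are equal, start the sum defining $\K$ at $|\xi|=1$. The subtracted term is then $\int_O\bar p\,(\K*(\bar p/m))=O(\|\K\|_1)=O(1)$, and the rest is unchanged.
\end{proof}

The next lemma constructs the strategies. The decentralized and centralized versions have the same empirical measure, in law, after an initial layer. The centralized one is cheaper because it does not tie any defender to a particular cell.

\begin{lemma}\label{lem:upper}
Let $\beta>0$. There are admissible laws $P_M$ with
\[
\limsup_M\frac{4\pi M}{\bar\kappa\log M}\bigl(J_M(P_M)-V\bigr)\le1-\beta
\]
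if $\beta<\gamma/2$. They can be taken to be product laws if $\beta<\gamma-1$. For $P_M=\PP$, the upper limit is at most $1$.
\end{lemma}

\begin{proof}
\emph{Step 1: a moment bound.} If the points are independent and $E\hat m=m_t$, then
\begin{equation}\label{eq:moment}
EF_t^2\le C\log^2M.
\end{equation}
Indeed, by \eqref{eq:peyre},
\[
W_2(\hat m,m_t)\le CM^{-1/2}+C\|e^{\Delta/M}(\hat m-m_t)\|_{H^{-1}}.
\]
The last norm is that of an average of $M$ independent centered vectors of length at most $C\sqrt{\log M}$ in a Hilbert space. Its fourth moment is at most $C(\log M/M)^2$.

The density $m_t$ is a $(1+O(\alpha))$-Lipschitz image of $\mu_t$. So \eqref{eq:AGT}, on the unit square, gives $\EE F_t\le(1+o(1))\log M/(4\pi)$ for each $t$. The claim about $\PP$ follows from Lemma~\ref{lem:approx}, \eqref{eq:moment}, and dominated convergence.

\emph{Step 2: stratified laws.} Let $\Theta_0$ be a smooth diffeomorphism pushing Lebesgue measure to $m_0$. Let $\Theta_t$ be $\Theta_0$ followed by the flow of $u^*-\varepsilon\nabla\log m$. Then $\Theta_t$ pushes Lebesgue measure to $m_t$. The maps $\Theta_t^{\pm1}$ are bounded in $C^2$, uniformly in $M$. We let them act on each defender separately.

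Fix $0<\delta<\beta$ and $\ell=1/\lceil M^{(\beta-\delta)/2}\rceil$. Cut the unit square into strips, and then into $\ell^{-2}$ rectangles with sides $(1+o(1))\ell$ and areas in $M^{-1}\mathbb N$. Let $\varpi$ be a product law that places $M|\square|$ uniform points in each rectangle $\square$, and let $\bar\varpi$ be its symmetrization.

On each rectangle, $\Theta_t$ is an affine map followed by a $(1+O(\ell))$-Lipschitz map. The limit \eqref{eq:AGT} is uniform over compact families of parallelograms with the uniform law, because nearby ones are related by linear maps close to the identity. Matching inside each rectangle and using $\int|\det\nabla\Theta_t|=1$, we get
\begin{equation}\label{eq:strat}
E_\varpi[F_t\circ\Theta_t]\le(1+o(1))\frac{\log(M\ell^2)}{4\pi}=(1-\beta+\delta+o(1))\frac{\log M}{4\pi}.
\end{equation}

\emph{Step 3: smoothing.} For a law $\nu$ on $(\T^2)^M$, let $\nu_s=e^{s\Delta}\nu$. In the rest of this proof, $H(\nu)$ and $I(\nu)$ are relative to Lebesgue measure, which we denote by $1$. We use the standard dimension-free estimates for the heat flow \cite{AGS,OV}:
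\begin{gather*}
W_2^2(\nu_s,\nu)\le sH(\nu),\qquad I(\nu_s)\le W_2^2(\nu,1)/s^2,\\
I(\nu_s)\le Ce^{-cs}I(\nu_1)\quad(s\ge1).
\end{gather*}
The last follows from $I(\nu_{s+1})\le H(\nu_s)$, the monotonicity of $I(\nu_s)$, and the logarithmic Sobolev inequality.

The law $\bar\varpi$ is Lebesgue measure conditioned on all counts being equal to their means. This is the most likely of at most $(M+1)^{\ell^{-2}}$ count vectors, so $H(\bar\varpi)\le\ell^{-2}\log(M+1)$. With $s_0=M^{-\beta}$, we get $W_2(\bar\varpi_{s_0},\bar\varpi)\to0$. The function $F_t\circ\Theta_t$ is symmetric and has a $C$-Lipschitz square root. Thus \eqref{eq:strat} holds also for $\bar\varpi_{s_0}$ and $\varpi_{s_0}$. By symmetry, \eqref{eq:moment} applies to $F_t\circ\Theta_t$ under $\varpi_s$ and $\bar\varpi_s$, for all $s$.

Match a sample of $\bar\varpi$ optimally to a uniform sample, and relabel the pairs at random. The bound in Step~1 shows that $W_2^2(\bar\varpi,1)\le C\log M$. For $\varpi_s$, we add the Fisher informations of the $M$ factors, each of which is at most $C/s$. Writing $\mathcal L(\nu)=\int_{s_0}^\infty\sqrt{I(\nu_s)}\,ds$, we obtain
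\begin{equation}\label{eq:prices}
\begin{aligned}
I(\bar\varpi_s)&\le Cs^{-2}\log M,&\qquad\mathcal L(\bar\varpi)^2&\le C\log^3M,\\
I(\varpi_s)&\le CM/s,&\qquad\mathcal L(\varpi)^2&\le CM.
\end{aligned}
\end{equation}

\emph{Step 4: the control.} Let $\nu$ be $\bar\varpi$ or $\varpi$, and let $\tau=1/\log M$. Define $s(t)$ by
\[
\int_{s(t)}^\infty\sqrt{I(\nu_s)}\,ds=\mathcal L(\nu)\min(t/\tau,1).
\]
Thus $s(0)=\infty$, and $s(t)=s_0$ for $t\ge\tau$. The curve $P_t=(\Theta_t)_\#\nu_{s(t)}$ starts at $m_0^{\otimes M}$ and has density $\nu_{s(t)}\circ\Theta_t^{-1}$ with respect to $m_t^{\otimes M}$. Adding $\varepsilon\nabla\log P_t$ to its velocity field shows that it solves the FP equation with drift
\[
u^k(t,x)=u^*(t,x_k)+\bigl[-s'(t)\nabla\Theta_t(y_k)+\varepsilon\nabla\Theta_t(y_k)^{-\top}\bigr]\nabla_k\log\nu_{s(t)}(y),
\]
where $y=\Theta_t^{-1}(x)$. For fixed $M$ this drift is bounded. Indeed, $\|\nabla\log\nu_s\|_\infty/\sqrt{I(\nu_s)}$ stays bounded as $s\to\infty$, since the lowest nonzero frequencies present in $\nu$ dominate.

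The drift therefore defines an admissible law $P_M$ with marginals $P_t$. It is a product law if $\nu=\varpi$. By \eqref{eq:fisher},
\[
\theta H(P_M|\PP)\le C\alpha\bigl(\mathcal L(\nu)^2/\tau+I(\nu_{s_0})\bigr).
\]
By \eqref{eq:prices}, this tends to zero for $\nu=\bar\varpi$ if $\beta<\gamma/2$, and for $\nu=\varpi$ if $\beta<\gamma-1$.

By \eqref{eq:moment}, the interval $[0,\tau]$ and the quartic term in \eqref{eq:G} contribute $O(1)$ to \eqref{eq:identity2}. On $[\tau,T]$ we use \eqref{eq:strat} for $\nu_{s_0}$. This proves the bound with $1-\beta+\delta$, and a diagonal choice of $\delta\to0$ finishes the proof.
\end{proof}

\subsection{The Three Costs}

\begin{theorem}[Cheap Control]\label{thm:cheap}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold. Then, as $M\to\infty$,
\begin{align*}
V_M^{\rm id}-V&\sim\frac{\bar\kappa\log M}{4\pi M},\\
V_M^{\rm dec}-V&\sim\min(1,2-\gamma)\,\frac{\bar\kappa\log M}{4\pi M},\\
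V_M-V&\sim\Bigl(1-\frac\gamma2\Bigr)\frac{\bar\kappa\log M}{4\pi M}.
\end{align*}
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:upper}. For the lower bounds, it suffices to consider laws with $M(J_M(P)-V)\le C\log M$. Put $I_t=I(P_t|m_t^{\otimes M})$. Since $\G\ge0$, relations \eqref{eq:identity2} and \eqref{eq:fisher} give
\[
\int_0^TI_t\,dt\le CM^\gamma\log M.
\]
Fix small $\delta,\eta>0$. Outside a set of times of measure $o(1)$ we have $I_t\le M^{\gamma+\delta}$. Consider such a time.

For a general law, resample in cells of side $\ell\asymp M^{-(\gamma+\delta)/4}$. Lemma~\ref{lem:resample} gives $W_2(P_t,\tilde P_t)\le C$. Given their cells, the resampled points are independent, with densities of $BV$ norm at most $C/\ell$. So Lemma~\ref{lem:lower} applies with $\beta=\gamma/2+\delta$. Since $\sqrt{\min(F_t,\eta M)}$ is $1$-Lipschitz,
\[
E_P\min(F_t,\eta M)\ge\Bigl(1-\frac\gamma2-\delta-o(1)\Bigr)\frac{\log M}{4\pi}.
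\]

For a product law, $I_t=\sum_kI(p_t^k|m_t)$. By Cauchy--Schwarz,
\[
\frac1M\sum_k\|p_t^k\|_{BV}\le C\bigl(1+\sqrt{I_t/M}\bigr).
\]
Lemma~\ref{lem:lower} now applies directly, with $\beta=(\gamma-1)^++2\delta$. It gives the coefficient $\min(1,2-\gamma)-2\delta$, and the coefficient $1$ if the factors are equal.

In each case, insert the bound into \eqref{eq:G} and \eqref{eq:identity2}. Letting $M\to\infty$ and then $\delta,\eta\to0$ proves the theorem.
\end{proof}

\end{document}
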